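\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\com}[1]{\medskip\noindent$\bullet$ \textit{Comment #1:}}

\begin{document}

\title{The concentration function of heavy tailed product measures in symmetric norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ have i.i.d.\ continuous symmetric coordinates with log-convex tails. We study the largest deviation from the median that a function of $X$, $1$-Lipschitz for a given symmetric norm, can reach with probability $e^{-u}$. For $u$ above an absolute constant we determine it up to absolute factors and a shift of $u$ by $1$. Outside one explicit transitional range, and up to an arbitrarily small shift, we give a formula that is asymptotically exact as $u\to\infty$, uniformly in the dimension, the law and the norm. For Weibull tails this yields the optimal form of Fresen's inequality in terms of $Lip_2$ and $Lip_\infty$. For the Pareto law it yields exact asymptotics with no excluded range.
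\end{abstract}

\tableofcontents

\section{Results}

Let $\mu$ be the measure on $\R$ with density $\varphi(x)=e^{-|x|}/2$, and let $\xi$ have law $\mu^n$. A \emph{profile} is an odd increasing bijection $h:\R\to\R$ that is convex on $[0,\infty)$. We write $h'$ for its right derivative and apply $h$ to vectors coordinatewise. The coordinates of
\[
X=h(\xi)
\]
are i.i.d., continuous and symmetric with log-convex tails, and every such law comes from a profile.

Let $\|\cdot\|$ be a \emph{symmetric norm} on $\R^n$, that is, a norm invariant under permutations and sign changes of the coordinates, normalized by $\|e_1\|=1$. Let $K$ be the set of $g$ in the dual unit ball with $g_1\ge\dots\ge g_n\ge0$. Define $D(u)$ as the least $R$ such that
\[
\Prob\{|f(X)-\M f(X)|>R\}\le e^{-u}
\]
for every $f:\R^n\to\R$ that is $1$-Lipschitz for $\|\cdot\|$. We estimate $D$ in terms of
\[
w_j=h'\Big(\log\frac nj\Big),\qquad J(u)=h(\log n+u)-h(\log n),
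\]
\[
\sigma(g)^2=\sum_{j,l=1}^n\frac{g_jw_j\,g_lw_l}{\max\{j,l\}},\qquad \sigma=\max_{g\in K}\sigma(g).
\]
The order of $\sigma$ is easy to find, since for $g\in K$ (see Section \ref{short})
\begin{equation}\label{hardy}
\sum_j g_j^2w_j^2\le\sigma(g)^2\le4\sum_j g_j^2w_j^2 .
\end{equation}
Following Fresen \cite{Fr}, $Lip(T,x)$ is the local Lipschitz constant of $T$ at $x$, and $Lip_p(f)$ is the essential supremum of $|\nabla f|_p$.

\subsection{Log-convex tails}

\begin{theorem}\label{main}
Put
\[
\Gamma(u)=\max_{g\in K}\ \max_{0\le v\le u}\Big\{\sigma(g)\sqrt{2(u-v)}+g_1J(v)\Big\},\qquad
\Delta(u)=\min\{w_1u,\ \sigma\sqrt u\}.
\]
For each $\eps\in(0,1)$ there is $C_\eps$, depending only on $\eps$, such that for every $n$, every profile, every symmetric norm and all $u\ge C_\eps$,
\begin{equation}\label{exact}
(1-\eps)\Gamma(u-\eps)-C_\eps\Delta(u)\le D(u)\le(1+\eps)\Gamma(u+\eps)+C_\eps\Delta(u).
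\end{equation}
Moreover, there are absolute constants $c,C>0$ such that for all $u\ge C$,
\begin{equation}\label{order}
c\big(\sigma\sqrt u+J(u-1)\big)\le D(u)\le C\big(\sigma\sqrt u+J(u+1)\big).
\end{equation}
\end{theorem}

\textbf{Comments for Theorem \ref{main}}

\com{1} Since $e_1\in K$ and $J$ is convex,
\begin{equation}\label{trivial}
\sigma\ge w_1,\qquad J(u)\ge w_1u,\qquad \Gamma(u)\ge\max\{\sigma\sqrt{2u},J(u)\}.
\end{equation}
So $\Delta(u)$ is negligible compared with $\Gamma(u)$ unless $w_1u$, $\sigma\sqrt u$ and $J(u)$ all have the same order. In that transitional range we obtain only the order of $D$, and $\Delta$ cannot be deleted. For example, take $h(x)=x$ and the $\ell_1$ norm. Then $\sigma^2\le2n$ and $\Gamma(n+1)\le2n+1$. But $\sup_{|\lambda|<1}\{2\lambda+\log(1-\lambda^2)\}<1$, so Cram\'er's theorem for $\sum\xi_i$ gives $D(n)\ge(2+c)n$ for large $n$.

\com{2} The upper bounds extend to coordinates that are neither symmetric nor identically distributed. Let $Y_i$ be independent, with distribution functions $F_i$, and suppose that
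\begin{equation}\label{dom}
Lip(F_i^{-1}\circ F_\mu,x)\le h'(|x|)\qquad(x\in\R).
\end{equation}
Then $T_i=F_i^{-1}\circ F_\mu\circ h^{-1}$ is $1$-Lipschitz, and $Y$ has the law of $(T_i(X_i))_1^n$. The map $x\mapsto(T_i(x_i))_1^n$ is a contraction for every symmetric norm, so the upper bounds hold for $f(Y)$.

\com{3} For sums, the competition between a Gaussian term and one large coordinate goes back to A.~V.~Nagaev \cite{NagA}; see also \cite{NagS}. Theorem \ref{main} is a version of this principle for the worst Lipschitz function, which need not be linear. Exact exponents for high powers of a fixed space with an additive cost were found by Alon, Boppana and Spencer \cite{ABS} and by Yu \cite{Yu}. Augeri \cite{Aug} found exact large deviation rates for certain functions of Weibull type variables when the Gaussian term is negligible. In (\ref{exact}) both terms may contribute, and no relation between $u$ and $n$ is assumed.

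\com{4} For the Euclidean norm $\sigma\le2w_1$. Hence, for every profile, every $n$ and all $u\ge C_\eps$,
\[
(1-\eps)J(u-\eps)\le D(u)\le(1+\eps)J(u+\eps).
\]
The lower bound is attained by $f(x)=|x|_\infty$.

\subsection{Weibull tails}

\begin{theorem}\label{weib}
Let $0<q<1$ and $\beta=1/q-1$.

(i) Let $Y_1,\dots,Y_n$ be independent, with
\begin{equation}\label{condW}
Lip(F_i^{-1}\circ\Phi,s)\le(1+|s|)^{-1+2/q}\qquad(s\in\R).
\end{equation}
Let $0<b\le a\le b\sqrt n$, and let $f$ be Lipschitz with $Lip_2(f)\le a$ and $Lip_\infty(f)\le b$. Put
\begin{equation}\label{RW}
R(u)=a\sqrt u\,\log^\beta\Big(\frac{enb^2}{a^2}\Big)+bu\log^\beta(en)+bu^{1/q}.
\end{equation}
Then $\Prob\{|f(Y)-\M f(Y)|>C_qR(u)\}\le Ce^{-u}$ for all $u>0$. Conversely, for all such $n,a,b$ and all $u\ge C$ there are $Y$ and $f$ as above with $\Prob\{|f(Y)-\M f(Y)|>c_qR(u)\}>e^{-u}$.

(ii) Let $\Prob\{|X_i|>t\}=\exp(-t^q)$ and $k\geq 1$, and let $D$ refer to the class $Lip_\infty(f)\le1$, $Lip_2(f)\le\sqrt k$. If $u\to\infty$, $k/\log n\to\infty$ and $k/n\to0$, then
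\[
D(u)\sim\max_{0\le v\le u}\Big\{\frac2q\sqrt{2k(u-v)}\,\log^\beta\frac nk+(\log n+v)^{1/q}-(\log n)^{1/q}\Big\}.
\]
\end{theorem}

\textbf{Comments for Theorem \ref{weib}}

\com{1} Condition (\ref{condW}) is the hypothesis of \cite[Theorem 1]{Fr}, and $b\le a\le b\sqrt n$ is automatic when $a=Lip_2(f)$ and $b=Lip_\infty(f)$. With $u=t^2/2$, the deviation obtained there is
\[
C_q\log^{\beta+1/2}\Big(e+\frac n{u^{2\beta+1}}\Big)\big(a\sqrt u+bu^{1/q}\big).
\]
Fresen shows that the logarithm cannot be removed, and suggests lowering its exponent for certain functions. Part (i) gives the optimal bound in $n,a,b$ and $u$. The bounds of \cite{Fr} in terms of the coordinatewise constants $Lip_p^\sharp$ concern a different class of functions and are not treated here.

\com{2} For the density proportional to $\exp(-|x|^q)$, Barthe, Cattiaux and Roberto \cite[Example 5.4]{BCR} obtained the deviation $C_qa(u\log^\beta n+u^{1/q})$. The closest earlier result known to us is Augeri's \cite[Proposition 2.13]{Aug}, which gives
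\[
C_q\big((a\sqrt u+bu)\log^\beta n+bu^{1/q}\big).
\]
Thus the exponent $\beta$ and the last two terms of (\ref{RW}) were known. What is new is the first term, the matching lower bound for all parameters, and the exact constants in (ii). For instance, if $u$ is fixed and $a^2/b^2=n/\log n$, then $a(\log n)^\beta$ improves to $a(\log\log n)^\beta$.

\subsection{Power tails}

\begin{theorem}\label{power}
Let $q>0$, and consider the condition
\begin{equation}\label{condP}
Lip(F_i^{-1},s)\le\min\{s,1-s\}^{-1-1/q}\qquad(0<s<1).
\end{equation}

(i) Let the $X_i$ have the symmetric Pareto law that gives equality in (\ref{condP}), so that $w_j=(2n/j)^{1/q}$. As $u\to\infty$, uniformly in $n$ and in the symmetric norm,
\[
D(u)\sim\max\Big\{\sigma\sqrt{2u},\ q\,(2ne^u)^{1/q}\Big\}.
\]

(ii) Let $Y_1,\dots,Y_n$ be independent and satisfy (\ref{condP}), let $2\le p\le\infty$, and let $f$ be Lipschitz. For all $u>0$,
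\[
\Prob\Big\{|f(Y)-\M f(Y)|>C_{p,q}Lip_p(f)\Lambda\sqrt u+C_qLip_\infty(f)\,n^{1/q}e^{u/q}\Big\}\le Ce^{-u},
\]
where
\[
\Lambda=\begin{cases}n^{1/2-1/p}&\text{if }1/p+1/q<1/2,\\ (n\log(en))^{1/q}&\text{if }1/p+1/q=1/2,\\ n^{1/q}&\text{if }1/p+1/q>1/2.\end{cases}
\]
For the class $Lip_p(f)\le1$, the parameter in (i) satisfies $c_{p,q}\Lambda\le\sigma\le C_{p,q}\Lambda$.
\end{theorem}

\textbf{Comments for Theorem \ref{power}}

\com{1} Under (\ref{condP}), for $p<\infty$ and $1/p+1/q<1/2$, \cite[Theorem 2]{Fr} gives the deviation
\[
C_{p,q}Lip_p(f)\sqrt u\,\big(n^{1/2-1/p}+n^{1/q}e^{u/q}\big).
\]
Part (ii) replaces $Lip_p(f)\sqrt u$ by $Lip_\infty(f)$ in the second term, and covers all $q>0$ and $p\ge2$. Part (i) identifies both leading constants.

\com{2} Take the density $\frac q2(1+|x|)^{-1-q}$ and the Euclidean norm. After scaling, (i) says that
\[
\sup_f\Prob\{|f(X)-\M f(X)|>tn^{1/q}\}\sim t^{-q}\qquad(t\to\infty),
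\]
uniformly in $n$. The bound of \cite[Example 5.3]{BCR} is $C_q(t^{-1}\log t)^q$. The bound $C_qt^{-q}$ follows from the isoperimetric inequality of Cattiaux, Gozlan, Guillin and Roberto \cite[Proposition 5.27]{CGGR}, so in this case our contribution is the constant $1$. For $q>2$, Feng \cite{Feng} proved that the largest Euclidean variance for Pareto products has order $n^{2/q}$, and gave variance bounds for other $\ell_p$ metrics.

\bigskip

\underline{Notation and conventions}

We write $\M$ for a median, $\Phi$ for the standard normal distribution function, $F_\nu$ for the distribution function of $\nu$, and $H(\nu)$ for the relative entropy of $\nu$ with respect to $\mu$. Constants depend only on their subscripts and may change from line to line. The notation $A\sim B$ means $A/B\to1$. A star denotes the non-increasing rearrangement of the absolute value. For $g\in K$ let $\|x\|_g=\sum_jg_jx_j^*$. This is a seminorm, and
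\[
\|x\|=\max_{g\in K}\|x\|_g,\qquad \|x\|_g\le g_1|x|_1,\qquad g_1\le1.
\]
Finally, $m=\log n$, and $\bar x$ is obtained from $x$ by moving each coordinate to the nearest point of $[-m,m]$.

\section{Proofs}

\subsection{Outline of the method}

We view $X$ as an image of the exponential measure, as in \cite{Aug,Tan}, where \cite{Fr} uses the Gaussian measure. We split $X$ into the bulk $h(\bar\xi)$ and the excess $h(\xi)-h(\bar\xi)$. An event of probability $e^{-u}$ can spend $v$ on the excess, gaining $J(v)$, and $u-v$ on the bulk.

For the bulk we use the sequential coupling of Marton \cite{Mar} and Talagrand \cite{Tal}. A symmetric norm is not an additive cost, but it depends only on how many coordinates exceed each level. These counts can be replaced by their compensators (Lemma \ref{comp}). This reduces the problem to an estimate on the line (Lemma \ref{line}) and a rearrangement inequality (Lemma \ref{rearr}), neither of which loses a constant factor in the leading term. For the lower bound we construct two sets that are far apart.

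\subsection{Short lemmas}\label{short}

For $\kappa\ge0$ on $(0,\infty)$ put
\begin{equation}\label{Q}
Q(\kappa)=\int_0^\infty\!\!\int_0^\infty\frac{\kappa(s)\kappa(t)}{\max\{s,t\}}\,ds\,dt=\int_0^\infty\Big(\frac1\tau\int_0^\tau\kappa\Big)^2d\tau .
\end{equation}
The equality comes from $1/\max\{s,t\}=\int_0^\infty\one_{s\le\tau}\one_{t\le\tau}\tau^{-2}d\tau$. This also shows that the kernel is positive semidefinite, so $\sqrt Q$ and $\sigma(\cdot)$ satisfy the triangle inequality. Hardy's inequality gives $Q(\kappa)\le4\int\kappa^2$, and $Q(\kappa)\ge\int\kappa^2$ if $\kappa$ is non-increasing.

If $\kappa=g_jw_j$ on $(j-1,j]$ for $j\le n$, and $\kappa=0$ elsewhere, then $\sigma(g)^2\le Q(\kappa)$. This proves the upper bound in (\ref{hardy}). For the lower bound, keep the terms with $j\le l$ and use $g_jw_j\ge g_lw_l$.

Let $\Omega$ be the disjoint union of $n$ copies of $(\R,\mu)$, a non-atomic space of total mass $n$. A function on $\Omega$ is an $n$-tuple $\kappa=(\kappa_i)$, and we set $\kappa^*=0$ beyond $n$. We identify $g\in K$ with the function $g(t)=g_{\lceil t\rceil}$ on $(0,n]$, also extended by zero.

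\begin{lemma}\label{rearr}
Let $\kappa\ge0$ be bounded and measurable on $\Omega$, and let $\Psi_i(x)=\int_0^x\kappa_i$. Then $\sum_i\int\Psi_i^2d\mu\le Q(\kappa^*)$.
\end{lemma}

\begin{proof}
The space $\Omega$ consists of $2n$ half-lines. On one of them use the variable $t=e^{-|x|}/2$. Then $\mu$ becomes Lebesgue measure on $(0,1/2)$, and $|\Psi_i|$ becomes $\int_t^{1/2}\kappa(s)\,ds/s$. By Fubini's theorem this half-line contributes $\iint\kappa(s)\kappa(t)/\max\{s,t\}$.

Let $N(a)$ be the measure of $\{\kappa>a\}$ in the half-line. Write $\kappa=\int_0^\infty\one_{\kappa>a}\,da$. The kernel is non-increasing in each variable, so the contribution is at most
\[
2\iint_{a>b>0}\Theta(N(a),N(b))\,da\,db,
\]
where, for $0\le x\le y$,
\[
\Theta(x,y)=\int_0^x\!\!\int_0^y\frac{ds\,dt}{\max\{s,t\}}=x\Big(2+\log\frac yx\Big).
\]
The function $\Theta$ is concave and $1$-homogeneous on this cone, hence superadditive. The sum over all half-lines is therefore at most the same integral with $N$ replaced by the distribution function of $\kappa$ on $\Omega$. That integral equals $Q(\kappa^*)$, because the level sets of $\kappa^*$ are intervals starting at $0$.
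\end{proof}

We will use the standard entropy inequality
\begin{equation}\label{ent}
\int\psi\,d\nu\le H(\nu)+\log\int e^\psi d\mu .
\end{equation}
The next lemma combines it with Bernstein's moment argument, in the manner of Bobkov and G\"otze \cite{BG}.

\begin{lemma}\label{line}
Let $\kappa:\R\to[0,b]$ be measurable, $\Psi(x)=\int_0^x\kappa$ and $s^2=\int\Psi^2d\mu$. If $H=H(\nu)<\infty$, then
\[
\int_\R\kappa\,|F_\nu-F_\mu|\,dx\le s\sqrt{2H}+bH .
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=\int_0^x\kappa\,\mathrm{sgn}(F_\mu-F_\nu)$. The left side equals $\int\psi\,d\nu-\int\psi\,d\mu$, and $|\psi|\le|\Psi|$. Integration by parts on each half-line gives $\int|\Psi|^rd\mu\le rb\int|\Psi|^{r-1}d\mu$. Hence $\int|\psi|^rd\mu\le\frac12r!\,b^{r-2}s^2$ for integers $r\ge2$. Expanding the exponential and applying (\ref{ent}) to $\lambda\psi$, where $0<\lambda<1/b$, we get
\[
\int\psi\,d\nu-\int\psi\,d\mu\le\frac H\lambda+\frac{\lambda s^2}{2(1-\lambda b)} .
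\]
Take $1/\lambda=b+s/\sqrt{2H}$. The cases $s=0$ and $H=0$ are trivial.
\end{proof}

The comparison of a count with its compensator used below is classical; see Freedman \cite{Free}.

\begin{lemma}\label{comp}
Let $V_1,\dots,V_n\in[0,b]$ be adapted to a filtration $(\mathcal F_i)$, and let $\theta>0$. Let $\chi=(\chi_i)\ge0$ be a random function on $\Omega$, and let $r_i\ge0$ be random variables such that
\[
\Prob\{V_i>a\mid\mathcal F_{i-1}\}\le e^\theta\mu\{\chi_i>a\}+r_i\qquad(a>0).
\]
Then there is a random variable $Z\ge0$ with $\E Z\le b(1/\theta+e^\theta\sum_i\E r_i)$ such that
\[
\|V\|_g\le e^{2\theta}\int_0^ng\chi^*+Z\qquad\text{for all }g\in K.
\]
\end{lemma}

\begin{proof}
Put
\[
N(a)=\#\{i:V_i>a\},\quad \tilde N(a)=\sum_i\Prob\{V_i>a\mid\mathcal F_{i-1}\},\quad M(a)=\sum_i\mu\{\chi_i>a\}.
\]
Since $e^\theta-1\le\theta e^\theta$, successive conditioning gives $\E\exp(\theta(N(a)-e^\theta\tilde N(a)))\le1$. Thus $\E(N(a)-e^\theta\tilde N(a))_+\le1/\theta$, and
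\[
Z=\int_0^b\big(N(a)-e^{2\theta}M(a)\big)_+da
\]
satisfies the stated bound. The function $G(t)=\int_0^tg$ is non-decreasing, concave and $1$-Lipschitz, with $G(0)=0$. Therefore
\[
\|V\|_g=\int_0^bG(N(a))\,da\le e^{2\theta}\int_0^\infty G(M(a))\,da+Z=e^{2\theta}\int_0^ng\chi^*+Z,
\]
as required.
\end{proof}

\subsection{Tools from \cite{BS}, \cite{LT} and \cite{Tal}}

\begin{proposition}\label{HL}(Hardy and Littlewood; see \cite[Chapter 2, Section 2]{BS})
Let $\gamma,\chi:\Omega\to[0,\infty)$ be measurable. Then $\int_0^\tau(\gamma\chi)^*\le\int_0^\tau\gamma^*\chi^*$ for all $\tau>0$. Given $\chi$ and $g\in K$, one can choose $\gamma$ with $\gamma^*=g$ a.e.\ and $\sum_i\int\gamma_i\chi_i\,d\mu=\int_0^ng\chi^*$.
\end{proposition}

\begin{proposition}\label{Kol}(Kolmogorov; see \cite[Lemma 8.1]{LT})
For each $\delta>0$ there is $C_\delta$ with the following property. Let $U_i$ be finitely many independent centered variables with $|U_i|\le b$ and $\tau^2=\sum\E U_i^2>0$. If $C_\delta\tau\le t\le\tau^2/(C_\delta b)$, then
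\[
\Prob\Big\{\sum U_i>t\Big\}\ge\exp\big(-(1+\delta)t^2/(2\tau^2)\big).
\]
\end{proposition}

\begin{proposition}\label{Talp}(Talagrand \cite[Theorem 1.2]{Tal})
Let $0<\lambda<1$ and $c_\lambda(x)=(1/\lambda-1)(e^{-\lambda x}-1+\lambda x)$ for $x\geq0$. For a probability measure $\nu$ on $\R$ put $d(x)=|F_\nu^{-1}(F_\mu(x))-x|$. Then $\int c_\lambda(d)\,d\mu\le H(\nu)$.
\end{proposition}

We have stated this for the monotone coupling, which is optimal because the cost is convex. On $(0,\infty)$ the ratio $c_\lambda(x)/x$ increases and $c_\lambda(x)/x^2$ decreases. So, for $L>0$ and $\alpha_L=\inf_\lambda L/c_\lambda(L)$,
\begin{equation}\label{tal}
\int_{\{d>L\}}d\,d\mu\le\alpha_LH(\nu),\qquad\int_{\{d\le L\}}d^2\,d\mu\le L\alpha_LH(\nu),\qquad\lim_{L\to\infty}\alpha_L=1 .
\end{equation}

\subsection{Proof of Theorem \ref{main}}

We begin with the bulk.

\begin{proposition}\label{bulk}
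Let $\delta\in(0,1)$ and $r\ge C_\delta$. Let $A,B\subset\R^n$ be Borel sets with $\mu^n(A)\ge1/4$ and $\mu^n(B)\ge e^{-r}$.

(a) There are $x\in B$ and $y\in A$ such that, for all $g\in K$,
\[
\|h(\bar x)-h(\bar y)\|_g\le(1+\delta)\sigma(g)\sqrt{2r}+C_\delta w_1r .
\]

(b) There are $x\in B$ and $y\in A$ such that
\[
\|h(\bar x)-h(\bar y)\|\le(1+\delta)w_1r+C_\delta\sigma\sqrt r .
\]
\end{proposition}

\begin{proof}
Fix $L>0$, and put $\omega(x)=h'(\min\{|x|+L,m\})\le w_1$.

\emph{The weights.} Let $g\in K$, let $\gamma\ge0$ satisfy $\gamma^*=g$ a.e., and put $\kappa_i=\gamma_i\omega$. Then $\kappa\le w_1$ a.e., and we claim that
\begin{equation}\label{Qbound}
\sqrt{Q(\kappa^*)}\le e^{L/2}\big(\sigma(g)+2w_1\big).
\end{equation}
Let $w(t)=h'(\log(n/\max\{t,1\}))$ on $(0,n]$, and $w=0$ beyond $n$. As a function on $\Omega$, $\omega$ has rearrangement $w(e^{-L}t)$ for a.e.\ $t\in(0,n)$. By Proposition \ref{HL} and the monotonicity of $g$,
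\[
\int_0^\tau\kappa^*\le\int_0^\tau g(t)w(e^{-L}t)\,dt\le\int_0^\tau(gw)(e^{-L}t)\,dt .
\]
Hence $Q(\kappa^*)\le e^LQ(gw)$ by (\ref{Q}). We have $gw\le w_1$ on $(0,1]$ and $gw\le g_jw_j$ on $(j,j+1]$. So $Q(gw\one_{(0,1]})\le2w_1^2$ and $Q(gw\one_{(1,n]})\le\sigma(g)^2$, which proves (\ref{Qbound}).

\emph{The coupling.} Let $\mathcal F_i$ be generated by $\xi_1,\dots,\xi_i$. Define recursively $\eta_i=F_{\nu_i}^{-1}(F_\mu(\xi_i))$, where $\nu_i$ is the law of the $i$th coordinate under $\mu^n(\cdot\mid B)$, given that the earlier ones are $\eta_1,\dots,\eta_{i-1}$. Then $\eta$ has law $\mu^n(\cdot\mid B)$. Put $H_i=H(\nu_i)$ and $\HH=\sum H_i$. By the chain rule for entropy, $\E\HH=-\log\mu^n(B)\le r$.

Let $d_i=|\eta_i-\xi_i|$. For either choice $\zeta=\xi$ or $\zeta=\eta$,
\begin{equation}\label{split}
|h(\bar\eta_i)-h(\bar\xi_i)|\le V_i+w_1d_i\one_{d_i>L},\qquad V_i=d_i\one_{d_i\le L}\,\omega(\zeta_i)\le Lw_1 .
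\end{equation}
By (\ref{tal}), applied conditionally,
\begin{equation}\label{long}
\E\sum_iw_1d_i\one_{d_i>L}\le\alpha_Lw_1\E\HH .
\end{equation}
The same construction for $A$, from the same $\xi$, gives $\eta'\in A$ and $\HH'$ with $\E\HH'\le\log4$.

\emph{Proof of (a).} Take $\zeta=\eta$ and $e^{6L}=1+\delta$. Since $\nu_i$ has no atoms, $F_{\nu_i}(\eta_i)=F_\mu(\xi_i)$. If $d_i\le L$, it follows that
\[
|F_{\nu_i}(\eta_i)-F_\mu(\eta_i)|=|F_\mu(\xi_i)-F_\mu(\eta_i)|\ge e^{-L}\varphi(\eta_i)\,d_i .
\]
Thus $V_i\le\chi_i(\eta_i)$, where $\chi_i=e^L\omega\,|F_{\nu_i}-F_\mu|/\varphi$ is determined by $\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$, the law of $\eta_i$ is $\nu_i$. Inequality (\ref{ent}) with $\psi=L\one_S$ gives $\nu_i(S)\le e^L\mu(S)+H_i/L$ for every Borel set $S$. So Lemma \ref{comp} applies with $\theta=L$ and $r_i=H_i/L$.

Fix an outcome and $g\in K$, and choose $\gamma$ as in Proposition \ref{HL}. Lemma \ref{line}, the Cauchy--Schwarz inequality and Lemma \ref{rearr} give
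\[
\int_0^ng\chi^*=e^L\sum_i\int\kappa_i|F_{\nu_i}-F_\mu|\,dx\le e^L\Big(\sqrt{2\HH\,Q(\kappa^*)}+w_1\HH\Big).
\]
Together with (\ref{Qbound})--(\ref{long}) this yields, for all $g\in K$,
\[
\|h(\bar\eta)-h(\bar\xi)\|_g\le e^{4L}\sigma(g)\sqrt{2\HH}+W,
\]
where $W\ge0$ does not depend on $g$ and $\E W\le C_\delta w_1r$. The same holds for $\eta'$, with $\HH'$ and some $W'$.

Let $U=\sqrt{2\HH}+\sqrt{2\HH'}$. For $r\ge C_\delta$ we have $\E U\le\sqrt{2r}+2\le e^L\sqrt{2r}$. By Markov's inequality, $U\le e^{2L}\sqrt{2r}$ with probability at least $1-e^{-L}$. With a larger $C_\delta$, also $W+W'\le C_\delta w_1r$ with probability greater than $e^{-L}$. Take $x=\eta$ and $y=\eta'$ at an outcome where both hold.

\emph{Proof of (b).} Take $\zeta=\xi$, and $L$ so large that $\alpha_L\le1+\delta$. Now $V_i=\chi_i(\xi_i)$ for a function $\chi_i$ determined by $\mathcal F_{i-1}$. So Lemma \ref{comp} applies with $\theta=1$ and $r_i=0$. Choose $\gamma$ as before. The Cauchy--Schwarz inequality, (\ref{tal}), (\ref{Qbound}) and $w_1\le\sigma$ give
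\[
\int_0^ng\chi^*\le(L\alpha_L\HH)^{1/2}\Big(\int_0^n(\kappa^*)^2\Big)^{1/2}\le\big(L\alpha_L\HH\,Q(\kappa^*)\big)^{1/2}\le C_\delta\sigma\sqrt\HH .
\]
Hence
\[
\E\|h(\bar\eta)-h(\bar\xi)\|\le(1+\delta)w_1\E\HH+C_\delta\sigma\big(\sqrt{\E\HH}+1\big).
\]
Adding the same estimate for $\eta'$ gives $\E\|h(\bar\eta)-h(\bar\eta')\|\le(1+\delta)w_1r+C_\delta\sigma\sqrt r$, and (b) follows.
\end{proof}

\noindent\textbf{The upper bound in (\ref{exact}).} Let $0<\delta\le1/4$ and $u\ge C_\delta$. Put $S(x)=\sum_i(|x_i|-m)_+$, so that $\E S(\xi)=1$. Since $J$ is convex and $J(0)=0$, for $v>0$ we have
\begin{equation}\label{excess}
|h(x)-h(\bar x)|_1\le S(x)\,\frac{J(v)}v\qquad\text{whenever }|x|_\infty\le m+v .
\end{equation}
Let $f$ be $1$-Lipschitz, let $M=\M f(X)$ and $R>0$, and define
\begin{align*}
A&=\{y:f(h(y))\le M,\ S(y)\le4\},\\
E&=\{x:f(h(x))\ge M+R,\ |x|_\infty\le m+u\}.
\end{align*}
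By Markov's inequality $\mu^n(A)\ge1/4$. We will show that
\begin{equation}\label{claim}
\mu^n(E)>e^{-(1+\delta)u}\quad\Longrightarrow\quad R\le(1+C\sqrt\delta)\Gamma(u)+C_\delta\Delta(u).
\end{equation}

For an integer $s\ge0$, let $B_s$ be the set of $x$ such that $\bar x=\bar z$ for some $z\in E$ with $S(z)\le s+1$. It is closed, because $E$ is compact. Let $N=\#\{i:|\xi_i|\ge m\}$, which is binomial with mean $1$. Given $\bar\xi$, the variable $S(\xi)$ is a sum of $N$ independent standard exponential variables. The event $\{\xi\in B_s\}$ depends only on $\bar\xi$, and $\E t^N\le e^{t-1}$ for $t\ge1$. By the inequalities of Markov and H\"older,
\[
\Prob\{\xi\in B_s,\ S(\xi)\ge s\}\le e^{-(1-\delta)s}\,\E\big[\one_{B_s}(\xi)\,\delta^{-N}\big]\le C_\delta\big(e^{-s}\mu^n(B_s)\big)^{1-\delta}.
\]
These events cover $\{\xi\in E\}$, as one sees by taking $s=\lfloor S(\xi)\rfloor$. If $e^{-s}\mu^n(B_s)\le e^{-(1+4\delta)u}$ for all $s$, then
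\[
\mu^n(E)\le C_\delta\sum_{s\ge0}\min\{e^{-s},e^{-(1+4\delta)u}\}^{1-\delta}\le C_\delta\,u\,e^{-(1+2\delta)u}.
\]
For large $u$ this contradicts the hypothesis of (\ref{claim}). So $\mu^n(B_s)>e^{s-(1+4\delta)u}$ for some $s$, and necessarily $s\le(1+4\delta)u$. Put
\[
v=\min\{s+1,u\},\qquad r=u-v+5\delta u .
\]
Then $\mu^n(B_s)\ge e^{-r}$, $r\ge5\delta u$ and $s+1\le(1+5\delta)v$.

Each part of Proposition \ref{bulk} now provides $x\in B_s$ and $y\in A$. The conclusions involve $x$ only through $\bar x$, so we may assume that $x\in E$ and $S(x)\le s+1$. Then $|x|_\infty\le m+v$, and (\ref{excess}) gives
\[
|h(x)-h(\bar x)|_1\le(1+5\delta)J(v),\qquad|h(y)-h(\bar y)|_1\le4J(u)/u\le\delta J(u).
\]
Consequently
\[
R\le\|h(x)-h(y)\|\le\max_{g\in K}\Big\{\|h(\bar x)-h(\bar y)\|_g+(1+5\delta)g_1J(v)\Big\}+\delta J(u).
\]
For the pair from (a), use $\sqrt{2r}\le\sqrt{2(u-v)}+\sqrt{5\delta}\sqrt{2u}$ and (\ref{trivial}) to get
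\[
R\le(1+C\sqrt\delta)\Gamma(u)+C_\delta w_1u .
\]
For the pair from (b), use $w_1(u-v)+J(v)\le J(u)$ and (\ref{trivial}) to get
\[
R\le(1+C\delta)J(u)+C_\delta\sigma\sqrt u .
\]
Together these prove (\ref{claim}).

Apply (\ref{claim}) to $f$ and $-f$, and note that $\Prob\{|\xi|_\infty>m+u\}\le e^{-u}$. For every $R$ exceeding the bound in (\ref{claim}),
\[
\Prob\{|f(X)-M|\ge R\}\le e^{-u}+2e^{-(1+\delta)u}.
\]
Choose $\delta$ with $C\sqrt\delta\le\eps$ and replace $u$ by $u+\eps$. The right side is then at most $e^{-u}$ for $u\ge C_\eps$. Since $\Delta(u+\eps)\le2\Delta(u)$, the upper bound follows.

\bigskip

\noindent\textbf{The lower bound in (\ref{exact}).} It suffices to prove that, for $u\ge C_\eps$,
\begin{equation}\label{goal}
D(u+\eps)\ge(1-\eps)\Gamma(u)-C_\eps\Delta(u).
\end{equation}
The function $|\cdot|_\infty$ is $1$-Lipschitz. We have $\Prob\{|\xi|_\infty>m+1\}\le1/e$, so $\M|X|_\infty\le h(m+1)$. Also, for large $u$,
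\[
\Prob\{|\xi|_\infty\ge m+u\}\ge1-\exp(-e^{-u})>e^{-u-\eps}.
\]
Therefore
\begin{equation}\label{jump}
D(u+\eps)\ge J(u)-J(1)\ge(1-1/u)J(u).
\end{equation}
As $\Gamma(u)\le J(u)+\sigma\sqrt{2u}$, this proves (\ref{goal}) with $\sigma\sqrt u$ in place of $\Delta(u)$. It remains to prove it with $w_1u$ in place of $\Delta(u)$.

Let $(g,v)$ attain $\Gamma(u)$, and let $\delta>0$ be small in terms of $\eps$. If $u-v\le\delta u$, then $\Gamma(u)\le\sqrt\delta\,\Gamma(u)+J(u)$, and (\ref{jump}) suffices. So assume $u-v>\delta u$. Let $k=\lceil C'_\delta u\rceil$ with $C'_\delta$ large, and for $x\in\R$ define
\[
\rho(x)=\lceil ne^{-|x|}\rceil,\qquad\gamma(x)=g_{\rho(x)}\one_{\rho(x)>k},\qquad\Psi(x)=\int_0^x\gamma(s)w_{\rho(s)}\,ds .
\]
The function $\Psi$ is odd and non-decreasing. Put $\tau^2=n\E\Psi(\xi_1)^2$. The substitution $t=ne^{-|x|}$, as in Lemma \ref{rearr}, shows that $\tau^2=Q(\kappa)$ for $\kappa(t)=g_{\lceil t\rceil}w_{\lceil t\rceil}\one_{k<t\le n}$. So $\tau^2$ is at least the part of the sum defining $\sigma(g)^2$ in which $j,l>k$. Since $\sum_{j,l\le k}1/\max\{j,l\}\le2k$, the triangle inequality gives
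\begin{equation}\label{tau}
\tau\ge\sigma(g)-\sqrt{2k}\,w_1 .
\end{equation}
If $\tau=0$, then $\Gamma(u)\le J(u)+C_\delta w_1u$, and again (\ref{jump}) suffices. Otherwise $k<n$. Then $|\Psi|$ equals its maximum on $\{\rho\le k\}$, a set of measure $k/n$, so $|\Psi|\le\tau/\sqrt k$.

Let $\Sigma(x)=\sum_i\Psi(x_i)$ and $t=(1-\delta)\tau\sqrt{2(u-v)}$. For $C'_\delta$ and $u$ large, Proposition \ref{Kol} gives
\[
\Prob\{\Sigma(\xi)>t\}\ge e^{-(1-\delta)(u-v)}\ge8e^{-(u-v)} .
\]
In addition, $\Prob\{\max_i\xi_i\ge m+v\}\ge1-\exp(-e^{-v}/2)\ge e^{-v}/4$. Both events are increasing. By Harris' inequality \cite{Har} they are positively correlated, so their intersection has probability at least $2e^{-u}$.

Let $G$ be the set of $x$ such that, for all $k<j\le n$, each of the numbers
\[
\#\{i:x_i\ge\log(n/j)\},\qquad\#\{i:x_i\le-\log(n/j)\}
\]
is at most $(1+\delta)j/2$. Under $\mu^n$ these are binomial with mean $j/2$. By Chernoff's bound, $\mu^n(G^c)\le2\sum_{j>k}e^{-\delta^2j/6}\le e^{-2u}$ if $C'_\delta$ is large. Put
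\begin{align*}
B&=\{x\in G:\Sigma(x)>t,\ \max_ix_i\ge m+v\},\\
A&=\{y\in G:\Sigma(y)\le2\tau,\ \max_iy_i\le m+2\}.
\end{align*}
Then $\mu^n(B)>e^{-u}$. By Chebyshev's inequality, $\mu^n(A)\ge3/4-e^{-2}-e^{-2u}>1/2$.

Fix $x\in B$ and $y\in A$, let $z=h(x)-h(y)$, and choose $i_0$ with $x_{i_0}\ge m+v$. Put $c_{i_0}=g_1$. For $i\ne i_0$ put $c_i=\max_{[y_i,x_i]}\gamma$ if $y_i<x_i$, and $c_i=0$ otherwise. Suppose that $g_{j+1}\le a<g_j$, where $g_{n+1}=0$. If $j\le k$, then $c_i>a$ only for $i=i_0$. If $j>k$, then $c_i>a$ forces $x_i\ge\log(n/j)$ or $y_i\le-\log(n/j)$. In both cases $\#\{i:c_i>a\}\le(1+\delta)j$. Integrating over $a$,
\begin{equation}\label{dual}
\sum_ic_i|z_i|\le(1+\delta)\sum_j(g_j-g_{j+1})(z_1^*+\dots+z_j^*)=(1+\delta)\|z\|_g .
\end{equation}

Since $w_{\rho(s)}\le h'(|s|)$, we have $c_i|z_i|\ge\Psi(x_i)-\Psi(y_i)$ for $i\ne i_0$. For the same reason $g_1h-\Psi$ is non-decreasing. As $\Psi$ is constant on $[m,\infty)$, it follows that
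\[
g_1z_{i_0}\ge\Psi(x_{i_0})-\Psi(y_{i_0})+g_1\big(J(v)-J(2)\big).
\]
For large $u$ we have $2\le\delta\sqrt{2(u-v)}$ and $J(2)\le2J(u)/u\le\delta\Gamma(u)$. Summing over $i$ and using (\ref{dual}) and (\ref{tau}),
\[
(1+\delta)\|z\|\ge t-2\tau+g_1J(v)-J(2)\ge(1-3\delta)\Gamma(u)-C_\delta w_1u .
\]
Let $f$ be the distance to $h(A)$ in the norm $\|\cdot\|$. It is $1$-Lipschitz and $\M f(X)=0$. With probability greater than $e^{-u}$ we have $f(X)\ge(1-4\delta)\Gamma(u)-C_\delta w_1u$. This proves (\ref{goal}).

\bigskip

\noindent\textbf{Proof of (\ref{order}).} Take $\eps=1/2$. The upper bound follows from (\ref{exact}). For large $u$, (\ref{jump}) gives $D(u)\ge J(u-1)/2\ge w_1u/4$, and (\ref{exact}) gives $D(u)\ge\sigma\sqrt u/2-Cw_1u$. Hence $\sigma\sqrt u\le CD(u)$, and the lower bound follows.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{weib}}

For $1\le k\le n$, consider the symmetric norm with dual ball $\{|g|_\infty\le1,\ |g|_2\le\sqrt k\}$. Its $1$-Lipschitz functions are those with $Lip_\infty(f)\le1$ and $Lip_2(f)\le\sqrt k$. Since $(w_j)$ is non-increasing, (\ref{hardy}) gives
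\begin{equation}\label{sigk}
\lfloor k\rfloor w_{\lfloor k\rfloor}^2\le\sigma^2\le4\int_0^kw_{\lceil t\rceil}^2\,dt\le4k\int_0^\infty h'\Big(\log\frac nk+s\Big)^2e^{-s}\,ds .
\end{equation}

(i) Write $\asymp$ for equivalence up to factors depending only on $q$, and let $h(s)=(1+s)^{1/q}-1$ for $s\ge0$. Put $z=\Phi^{-1}\circ F_\mu$. The usual Gaussian tail estimate gives
\[
z'(x)=\frac{1-\Phi(|z|)}{\Phi'(z)}\asymp\frac1{1+|z|}.
\]
Hence $(1+|z|)^2\asymp1+|x|$ and $(1+|z|)^{-1+2/q}z'(x)\asymp h'(|x|)$. So (\ref{condW}) implies (\ref{dom}) for the profile $C_qh$, and the coordinates of $c_qh(\xi)$ satisfy (\ref{condW}).

Divide $f$ by $b$ and take $k=a^2/b^2$. For the profile $h$ and $u\ge2$, (\ref{sigk}) and the definition of $J$ give
\[
\sigma\asymp\sqrt k\,\log^\beta(en/k),\qquad J(u\pm1)\asymp u\log^\beta(en)+u^{1/q}.
\]
Both assertions now follow from (\ref{order}) for $u\ge C$. For smaller $u$ the bound $Ce^{-u}$ is trivial.

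(ii) Here $h(s)=s^{1/q}$ for $s\geq0$. Put $\sigma_0=(2/q)\sqrt k\log^\beta(n/k)$. Since $n/k\to\infty$, (\ref{sigk}) gives $\sigma\le(1+o(1))\sigma_0$. For the reverse bound fix $T>1$. Take $g_1=1$,
\[
g_j^2=\frac{k}{(2+\log T)\max\{j,k\}}\qquad(2\le j\le Tk),
\]
and $g_j=0$ for $j>Tk$. Then $|g|_2^2\le1+k(1+\log T)/(2+\log T)$, so $g\in K$ for large $k$. Keep only the terms with $k<j,l\le Tk$ in $\sigma(g)^2$, and use
\[
\int_1^T\!\!\int_1^T\frac{ds\,dt}{\sqrt{st}\,\max\{s,t\}}\ge4\log T-8 .
\]
This gives $\liminf\sigma(g)^2/\sigma_0^2\ge(\log T-2)/(\log T+2)$. As $g_1=1$ and $T$ is arbitrary, $\Gamma(u)$ is asymptotic to the maximum in the statement.

For $\lambda\ge1$ we have $J(\lambda v)\le\lambda^{1/q}J(v)$, so $\Gamma(\lambda u)\le\lambda^{1/q}\Gamma(u)$. Thus $\Gamma(u\pm\eps)\sim\Gamma(u)$. Finally let $k'=\min\{k,\sqrt n\}$. Then $\sigma^2\ge\lfloor k'\rfloor w_{\lfloor k'\rfloor}^2\ge c_qk'w_1^2$, and $J(u)\ge u^{1/q}$. Hence
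\[
\frac{\Delta(u)}{\Gamma(u)}\le\min\Big\{\frac{w_1u}{J(u)},\frac{w_1\sqrt u}\sigma\Big\}\le C_q\min\Big\{\Big(\frac{\log n}u\Big)^\beta,\Big(\frac u{k'}\Big)^{1/2}\Big\}.
\]
This tends to $0$ because $k'/\log n\to\infty$. Now apply (\ref{exact}) and let $\eps\to0$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{power}}

Let $h(s)=q2^{1/q}(e^{s/q}-1)$ for $s\ge0$. The coordinates of $h(\xi)$ give equality in (\ref{condP}), and (\ref{condP}) implies (\ref{dom}) for this profile. We have
\[
w_j=(2n/j)^{1/q},\qquad J(u)=q(2n)^{1/q}(e^{u/q}-1).
\]

(i) All rates of convergence in this paragraph depend only on $q$. First, $\Delta(u)\le w_1u=o(J(u))$. Next, if $v\le u-\sqrt u$ then $J(v)\le e^{-\sqrt u/q}J(u)$, and otherwise $\sqrt{2(u-v)}\le u^{-1/4}\sqrt{2u}$. With (\ref{trivial}) this shows that
\[
\Gamma(u)\sim\max\{\sigma\sqrt{2u},J(u)\}.
\]
A shift of $u$ by $\eps$ changes this maximum by a factor of at most $(1+o(1))e^{\eps/q}$. Apply (\ref{exact}) and let $\eps\to0$.

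(ii) We may assume that $Lip_\infty(f)=1$, so that $a=Lip_p(f)\ge1$. Use the symmetric norm with dual ball $\{|g|_\infty\le1,\ |g|_p\le a\}$, and put $1/r=1/2-1/p$. By (\ref{hardy}) and H\"older's inequality, $\sigma\le2a|w|_r$. When $a=1$, the equality case of H\"older's inequality also gives $\sigma\ge|w|_r$. Estimating $|w|_r$ in the cases $r<q$, $r=q$ and $r>q$ gives $c_{p,q}\Lambda\le|w|_r\le C_{p,q}\Lambda$. The result follows from (\ref{order}), the case $u<C$ again being trivial.\ \rule{0.5em}{0.5em}

\begin{thebibliography}{99}
\bibitem{Free} Freedman, D.: Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. Ann. Probab. 1, 910--925 (1973)
\end{thebibliography}

\end{document}
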